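\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\bb}{\mathbf b}
\title{\bf Network Size for Testing Generic Flexible Blockmodels: The Euler--Gompertz Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider the hypothesis that all networks in a sample come from blockmodels with a given $K\times K$ matrix $B$ of connection probabilities, the block proportions being free to change between networks. We ask how many nodes each network needs for this hypothesis to be testable, as the number of networks grows, against contamination by any other kernel. For almost every $B$, the answer is $K^{\delta+o(1)}$ as $K\to\infty$, where $\delta=\int_0^\infty e^{-t}(1+t)^{-1}dt=0.596\ldots$ is the Euler--Gompertz constant. Above this size, one linear combination of subgraph densities is nonnegative on all kernels and vanishes exactly on the model. Below it, a positive fraction of the networks can be Erd\H{o}s--R\'enyi graphs of any prescribed density, while the sample has exactly the law of a sample from the model with random proportions.
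\end{abstract}

\section{Introduction}

We determine, for almost every block matrix and up to a subpolynomial factor, how large the networks in a sample must be for a flexible blockmodel to be testable against all alternatives. The size is sublinear in the number of blocks, and its exponent is the Euler--Gompertz constant.

The question comes from \citet{maugis}. Motivated by brain networks, they introduce the \emph{flexible stochastic blockmodel} (FSBm), in which all networks share a $K\times K$ matrix $B$ but each has its own block proportions. Under this model, the expected average subgraph densities lie in the convex hull of a set they call the embedding shape, and their test rejects when the observed averages are far from that hull. However, kernels from outside the model might also average to a point of the hull. If this can happen when every subgraph that fits in the networks is counted, then no number of networks will reveal it. How large must the networks be to rule this out?

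Formally, we observe independent graphs $\G=(G_1,\dots,G_N)$, where $G_i$ has $n$ nodes and is generated by a kernel $f_i$. The null hypothesis is that every $f_i$ is in the FSBm class $\D(B)$. A \emph{contaminated design} draws the $f_i$ independently from a finitely supported distribution that gives positive probability to some kernel outside $\D(B)$. Fix a level $\alpha\in(0,1)$. We write $n^*(B)$ for the least $n$ at which some sequence of level-$\alpha$ tests has power tending to one, as $N\to\infty$, under every contaminated design.

Two neighboring problems are well studied. The first is to force a single kernel. \citet{lovaszsos} show that finitely many subgraph densities determine a blockmodel among all kernels, extending the one-block theorem of \citet{cgw}; see \citet{grubel} for tests in the one-block case. \citet{gkp} show that for $K\geq2$ subgraphs on $4K^2-K$ nodes suffice, and that $2K+1$ suffice when the blocks have distinct degrees. These statements fix the proportions, and compare one kernel with another. The second problem is to identify parameters within the model, either for one blockmodel \citep{amr,cdp} or for a collection with a common matrix and different proportions \citep{colsbm}. For instance, \citet{cdp} obtain generic identifiability from $2K$ nodes. In our problem both hypotheses are mixtures, each network has its own nuisance parameter, and the contaminating kernel is arbitrary. We know of no earlier study of $n^*(B)$.

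We prove that, uniformly over matrices with algebraically independent entries,
\[
n^*(B)=K^{\delta+o(1)},\qquad \delta=\int_0^\infty\frac{e^{-t}}{1+t}\,dt=0.596347\ldots
\]
(see \citealp{lagarias}, for the history of this constant). In particular, the whole class can be tested with networks so small that each meets a vanishing fraction of the blocks. The hardest alternatives turn out to be the simplest ones. Erd\H{o}s--R\'enyi contamination attains the threshold, whereas a polylogarithmic number of nodes suffices against every alternative except blockmodels with $O(\log^4K)$ blocks.

These results describe what is possible in principle. They are asymptotic in $K$, with large constants, and $B$ is taken as known. We bound neither the number of networks needed above the threshold nor the fraction of contamination that can be concealed below it. Some assumption on $B$ is necessary, as there are matrices with $n^*(B)>K$ (Remark~\ref{rem:rank}).

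Section~2 relates tests to polynomial identities satisfied by $B$. Section~3 treats alternatives with many blocks, Section~4 treats all alternatives, and Section~5 gives the matching lower bound. The proofs follow the discussion, in the Appendices.

\section{Subgraph Counts in Flexible Blockmodels}

A kernel is a symmetric measurable map $f:[0,1]^2\to[0,1]$, and kernels that agree almost everywhere are identified. Under the law $G_n(f)$, the nodes receive independent uniform features $x_1,\dots,x_n$, and each pair $uv$ then becomes an edge independently with probability $f(x_u,x_v)$. For a distribution $\nu$ on kernels, $G_n(\nu)$ is the corresponding mixture. The density of a simple graph $F$ with $|F|$ nodes is
\[
\mu_F(f)=\int_{[0,1]^{|F|}}\prod_{uv\in F}f(x_u,x_v)\,dx .
\]
If $X_F(G)$ is the number of copies of $F$ in $G$, and $K_G$ is the complete graph on the nodes of $G$, then $X_F(G)/X_F(K_G)$ has mean $\mu_F(f)$ under $G_n(f)$ for $n\geq|F|$.

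\begin{Definition}[FSBm and generic matrices]
For a symmetric $B\in[0,1]^{K\times K}$, let $\D(B)$ be the set of kernels $f(x,y)=B_{\kappa(x)\kappa(y)}$ with $\kappa:[0,1]\to[K]$ measurable. We call $B$ \emph{generic} if its entries $B_{ab}$, $a\leq b$, are algebraically independent over $\mathbb Q$.
\end{Definition}

Almost every $B$ is generic. The value of an entry of a generic matrix determines its unordered pair of indices.

\begin{Definition}[Certificate]
A \emph{certificate of order $n$} for $B$ is a linear combination $S=\sum_Fa_F\mu_F$, over graphs with at most $n$ nodes, that is nonnegative on all kernels and zero on $\D(B)$.
\end{Definition}

A certificate of order $n$ gives a test for networks with at least $n$ nodes each. It rejects when
\begin{equation}\label{test}
\frac1N\sum_{i=1}^N\sum_Fa_F\frac{X_F(G_i)}{X_F(K_{G_i})}>\Big(\sum_F|a_F|\Big)\sqrt{\frac{2\log(1/\alpha)}N}.
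\end{equation}
By Hoeffding's inequality, this test has level $\alpha$, and its power tends to one whenever $N^{-1/2}\sum_iS(f_i)\to\infty$. We therefore want a certificate with no zeros outside $\D(B)$.

To build one we use polynomials. A \emph{weighting} $w$ of a node set $V$ gives a real value $w_e$ to each pair $e$ of distinct nodes. A \emph{labeling} $\phi:V\to[K]$ defines the weighting $B^\phi_{uv}=B_{\phi(u)\phi(v)}$, and a point $x\in[0,1]^V$ defines $f^x_{uv}=f(x_u,x_v)$. A polynomial $Q(w)$ is \emph{multilinear} if it has degree at most one in each $w_e$. Its monomials are then simple graphs, so $\int Q(f^x)dx$ is a linear combination of subgraph densities.

\begin{Definition}[Identities and hidden weightings]
An \emph{identity of order $n$} is a multilinear polynomial $Q$ on weightings of $[n]$ with $Q(B^\phi)=0$ for every labeling $\phi$. A weighting of $[n]$ is \emph{hidden} if all identities of order $n$ vanish at it.
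\end{Definition}

By linear duality, $w^*$ is hidden if and only if there are real numbers $c_\phi$ such that
\begin{equation}\label{rep}
Q(w^*)=\sum_\phi c_\phi Q(B^\phi)\qquad\text{for all multilinear }Q.
\end{equation}
We call \eqref{rep} a \emph{representation} of $w^*$, and $\{\phi:c_\phi\neq0\}$ its \emph{support}.

We cannot use $\int Q(f^x)^2dx$ as a certificate, because $Q^2$ involves repeated edges. The next lemma gives a substitute. It uses squares of rooted densities, the standard tool in forcing arguments \citep{lovaszsos,lovasz,gkp}.

\begin{Lemma}[From identities to certificates]\label{squares}
For each identity $Q$ of order $n$ and each $M\geq1$, there is a certificate $S_Q$ of order $2n+M$ such that $S_Q(f)=0$ implies $Q(f^x)=0$ for almost all $x$, provided that
\begin{itemize}
\item[(a)] $M\geq n^2$, or
\item[(b)] $f$ is a blockmodel with $k$ blocks and $M\geq k^2$.
\end{itemize}
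\end{Lemma}

\section{The simple case: Alternatives with many blocks}

From here on $K\geq2$, and
\[
T=\big(50\lceil\log_2K\rceil^2+1\big)^2=O(\log^4K).
\]

\begin{Theorem}\label{many}
Every generic $B$ has a certificate of order $2T^4=O(\log^{16}K)$ whose zeros outside $\D(B)$ are all blockmodels with fewer than $T$ blocks.
\end{Theorem}

Thus polylogarithmic networks already detect contamination by any kernel that is not a blockmodel. The reason is that a labeling with $T$ different labels can be separated from all other labelings by a single multilinear polynomial. Such a labeling can then occur in a representation of its own weighting only.

\section{The general case: All alternatives}

\begin{Theorem}\label{upper}
For every $\epsilon>0$ there is $K_0$ such that, for $K\geq K_0$, every generic $B$ has a certificate $S$ of order at most $K^{\delta+\epsilon}$ for which
\[
S(f)=0\iff f\in\D(B).
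\]
\end{Theorem}

Geometrically, when all subgraphs of this size are counted, the convex hull of the embedding shape is an exposed face of the convex hull of the density vectors of all kernels. A mixture lands in that face only if all its components are in $\D(B)$.

By Theorem~\ref{many}, only blockmodels with few blocks remain to be excluded, and these can be examined two blocks at a time.

\begin{Proposition}\label{two}
Fix $0<\epsilon<1/4$, let $K$ be sufficiently large, and let $B$ be generic. Split $n=2T\lceil K^{\delta+\epsilon}\rceil$ nodes into halves $Y_1,Y_2$. Let $w^*$ equal $p_{11}$ within $Y_1$, $p_{22}$ within $Y_2$, and $p_{12}$ between them. If $w^*$ is hidden, then $(p_{11},p_{12},p_{22})=(B_{aa},B_{ab},B_{bb})$ for some $a,b\in[K]$, possibly equal.
\end{Proposition}

The exponent comes from very unbalanced labelings, as we now explain informally. Suppose that the label classes have sizes $j_0\gg j_1\gg\cdots$, and fix the labels of the first $r$ classes. The next class brings $r+1$ new connection probabilities, in which an identity has degrees about $j_0j_r,\dots,j_rj_r$. The identity must vanish for each of the roughly $K$ labels this class could carry. If it also vanishes however $j_{r+1}$ further nodes are attached, these zeros have multiplicity about $j_{r+1}$. Coefficients and constraints balance when
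\[
\prod_{i=0}^r\frac{j_ij_r}{j_{r+1}}\approx K\qquad(r=0,1,2,\dots).
\]
Stopping after one, two or three classes gives $j_0=K^{1/2}$, $K^{4/7}$ or $K^{10/17}$. The infinite system is solved by $j_r=K^{\delta_r}$, with the following exponents.

\begin{Lemma}[The exponents]\label{exponents}
The numbers $\delta_r=\int_0^\infty t^r(1+t)^{-r-1}e^{-t}dt$ decrease strictly from $\delta_0=\delta$ to $0$, and
\begin{equation}\label{balance}
\sum_{i=0}^r(\delta_i+\delta_r-\delta_{r+1})=1\qquad\text{for all }r\geq0.
\end{equation}
\end{Lemma}

\section{Could smaller networks suffice?}

They could not, whichever statistic is used. We write $G_n(p)$ for the Erd\H{o}s--R\'enyi law.

\begin{Theorem}\label{lower}
For every $\epsilon>0$ there is $K_0$ such that the following holds for $K\geq K_0$, generic $B$ and $n\leq K^{\delta-\epsilon}$. For each $p\in[0,1]$ there are $\eta\in(0,1]$ and finitely supported distributions $\nu_0,\nu_1$ on $\D(B)$ with
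\[
\eta\,G_n(p)+(1-\eta)\,G_n(\nu_1)=G_n(\nu_0).
\]
The block proportions used by $\nu_0$ and $\nu_1$ can be taken from any prescribed nonempty relatively open subset of the simplex.
\end{Theorem}

By the last sentence, it does not help to know that the proportions vary only slightly. Together, Theorems~\ref{upper} and~\ref{lower} answer our question.

\begin{Corollary}[Network size threshold]\label{threshold}
As $K\to\infty$, $\log n^*(B)/\log K\to\delta$ uniformly over generic $B$. Moreover, in the range of Theorem~\ref{lower} there is a contaminated design under which every level-$\alpha$ test has power at most $\alpha$, for every $N$.
\end{Corollary}

\begin{Remark}[Non-generic matrices]\label{rem:rank}
Let $B_{ab}=\theta_a\theta_b$ with distinct $\theta_a\in[0,1]$, and let $Q$ be an identity of order $n\leq K$. Substituting $w_{uv}=t_ut_v$ gives a polynomial of degree less than $K$ in each $t_v$ that vanishes on $\{\theta_1,\dots,\theta_K\}^n$. It is therefore zero, so all constant weightings are hidden. The last paragraph of the proof of Theorem~\ref{lower} then applies, and gives $n^*(B)>K$.
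\end{Remark}

\section{Discussion}

Passing from the embedding shape to its convex hull is what allows \citet{maugis} to handle samples that are not identically distributed. For generic $B$ and large $K$, we have shown that this step conceals no alternative once subgraphs on $K^{\delta+\epsilon}$ nodes are counted. With $K^{\delta-\epsilon}$ nodes some alternatives are concealed, and the loss cannot be repaired by choosing another test.

Our arguments use exact algebra, so they give no separation rates. It would be useful to know how the required number of networks falls as their size increases past the threshold. We also leave open the size of the factor $K^{o(1)}$, and the behavior of $n^*(B)$ for the worst matrices $B$.

\appendix
\section{Properties of identities}

In this appendix we prove Lemma~\ref{squares} and Theorem~\ref{many}. We will often use that a product of multilinear polynomials in disjoint sets of variables is multilinear.

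\begin{proof}[Proof of Lemma~\ref{squares}]
Put $\Theta(x)=Q(f^x)$ and
\begin{align*}
S_Q(f)&=\int_{[0,1]^M}\sum_{I_1,\dots,I_n\subset[M]}\Big(\int_{[0,1]^n}\Theta(x)\prod_{v\in[n]}\prod_{i\in I_v}f(x_v,z_i)\,dx\Big)^2dz\\
&=\int Q(f^x)Q(f^{x'})\prod_{v\in[n]}\prod_{i\in[M]}\big(1+f(x_v,z_i)f(x'_v,z_i)\big)\,dx\,dx'\,dz.
\end{align*}
The first line is nonnegative and vanishes on $\D(B)$. The second expands into densities of simple graphs on $2n+M$ nodes. So $S_Q$ is a certificate. If $S_Q(f)=0$, then for almost all $z$ every inner integral in the first line is zero.

(a) For $z\in[0,1]^d$ let $g_z=\prod_if(\cdot,z_i)\in L^2[0,1]$. Let $\Omega_d$ be the support of the law of $g_z$ for uniform $z$, and let $\mathcal H$ be the closed span of $\Omega_0\cup\dots\cup\Omega_{n-1}$. As $M\geq n^2$, we may take the $I_v$ disjoint and of any sizes $d_v<n$. By independence and continuity, $\Theta$ is then orthogonal to $g_1\otimes\dots\otimes g_n$ whenever $g_v\in\Omega_{d_v}$. Hence $\Theta\perp\mathcal H^{\otimes n}$. On the other hand, as a function of $x_v$ alone, $\Theta$ is a linear combination of functions $g_z$ with $z$ a subtuple of the other coordinates. It thus lies in $\mathcal H$ for almost all values of those coordinates. So $\Theta$ is fixed by the projection onto $\mathcal H$ in each coordinate, which gives $\Theta\in\mathcal H^{\otimes n}$ and $\Theta=0$.

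(b) Discard null blocks and merge blocks with equal rows. Give each pair $\{a,a'\}$ of blocks its own coordinate $z_{aa'}$ of $z$. On a set of $z$ of positive measure, $f(a,z_{aa'})\neq f(a',z_{aa'})$ for all pairs. For such $z$, the function $\prod_{a'\neq a}(f(\cdot,z_{aa'})-f(a',z_{aa'}))$ is a nonzero multiple of the indicator of block $a$. It is also a linear combination of the functions $\prod_{i\in I}f(\cdot,z_i)$. Hence $\Theta$ integrates to zero over each product of blocks, and it is constant on each such product.
\end{proof}

In the rest of the Appendices, $B$ is generic. For a pair $e=uv$, we write $\phi(e)$ for the unordered pair of labels $\phi(u),\phi(v)$, which may coincide. For distinct nodes $u,u',y$,
\begin{equation}\label{detect}
B^\phi_{uy}-B^\phi_{u'y}=0\iff\phi(u)=\phi(u').
\end{equation}

\begin{Lemma}[Separation]\label{sep}
Let $E$ be a set of pairs, and $\psi$ a labeling for which the $\psi(e)$, $e\in E$, are distinct. Let $g,h\geq1$ be integers. Let $\Phi$ be a set of labelings with fewer than $(h+1)^g$ different restrictions to the nodes of $E$, such that each $\phi\in\Phi$ has $\phi(e)\notin\psi(E)$ for at least $g$ pairs $e\in E$. Then some polynomial in $(w_e)_{e\in E}$, of degree at most $h$ in each variable, vanishes at $B^\phi$ for all $\phi\in\Phi$ but not at $B^\psi$.
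\end{Lemma}

\begin{proof}
Let $\mathbb F$ be the field generated by the entries of $B$ not indexed by $\psi(E)$. For each restriction $\phi$, select $g$ pairs with $\phi(e)\notin\psi(E)$, and require that substituting $w_e=B^\phi_e$ for these pairs gives the zero polynomial. This imposes $(h+1)^{|E|-g}$ linear equations over $\mathbb F$. In total there are fewer equations than the $(h+1)^{|E|}$ coefficients, so there is a nonzero solution over $\mathbb F$. It does not vanish at $B^\psi$, whose coordinates on $E$ are algebraically independent over $\mathbb F$.
\end{proof}

\begin{Lemma}[Isolation]\label{iso}
Let $h,L\geq1$ be integers with $(h+1)^L\geq K$, and put $s=50L^2+1$. Let $\psi:V\to[K]$ be injective on a set $Z$ of $s^2$ nodes, and let $e_0$ be any pair. There is a polynomial $\chi$, of degree at most $h$ in each variable and involving only pairs that meet $Z$ and differ from $e_0$, such that $\chi(B^\phi)\neq0$ if and only if $\phi=\psi$.
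\end{Lemma}

\begin{proof}
Identify $Z$ with the grid $\mathbb Z_s^2$, and call its rows and columns lines. For a line $\ell$, let $E$ consist of the pairs in $\ell$ other than $e_0$. Let $\Phi$ consist of the labelings that give at least $3L$ nodes of $\ell$ a label outside $\psi(\ell)$. At least $3L(s-1)/2-1\geq sL+1$ pairs of $E$ meet those nodes, and there are at most $K^s\leq(h+1)^{sL}$ restrictions to $\ell$. So Lemma~\ref{sep} applies. Let $\chi_0$ be the product of the resulting polynomials over all $2s$ lines.

Suppose that $\chi_0(B^\phi)\neq0$. If the label $\phi(y)$ of $y\in Z$ lies in the $\psi$-images of both its row and its column, then $\phi(y)=\psi(y)$. Thus $\phi$ and $\psi$ differ on at most $6Ls$ nodes of $Z$. Since $s^2\leq K$, such labelings have at most $(s^2K)^{6Ls}\leq K^{12Ls}$ restrictions to $Z$.

For $v\notin Z$ put $N_v=Z$. For $v=(i,j)\in Z$ put
\[
N_v=\{(i+d,j'):1\leq d\leq(s-1)/2,\ j'\neq j\}.
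\]
The sets $E_v=\{vy:y\in N_v\}\setminus\{e_0\}$ are disjoint and contain no pair within a line, and $\psi$ takes distinct values on each $E_v$. Let $\Phi_v$ consist of the labelings with $\chi_0(B^\phi)\neq0$ and $\phi(v)\neq\psi(v)$. If $\phi\in\Phi_v$ and $\phi(y)=\psi(y)\neq\psi(v)$, then $\phi(vy)$ does not contain $\psi(v)$, and so is not in $\psi(E_v)$. The number of such pairs in $E_v$ is at least
\[
(s-1)^2/2-6Ls-2\geq19L^2s-27L^2>12L^2s+L.
\]
The labelings in $\Phi_v$ have at most $K^{12Ls+1}\leq(h+1)^{12L^2s+L}$ restrictions to $Z\cup\{v\}$. Lemma~\ref{sep} therefore gives a polynomial $\chi_v$ on $E_v$ that vanishes on $\Phi_v$ but not at $B^\psi$. Take $\chi=\chi_0\prod_v\chi_v$.
\end{proof}

\begin{Lemma}[Many labels]\label{labels}
If the support of a representation of $w^*$ contains a labeling $\psi$ with at least $T$ different labels, then $w^*=B^\psi$.
\end{Lemma}

\begin{proof}
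Fix a pair $e_0$, and apply Lemma~\ref{iso} with $h=1$ and $L=\lceil\log_2K\rceil$. Taking $Q=(w_{e_0}-w^*_{e_0})\chi$ in \eqref{rep} gives $0=c_\psi\chi(B^\psi)(B^\psi_{e_0}-w^*_{e_0})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{many}]
Let $n=T+\binom T2+2\leq T^2$ and $M=n^2$. Let $S$ be the sum of the $S_Q$ over a basis of the identities of order $n$. It has order $2n+n^2\leq2T^4$. Suppose that $S(f)=0$ and that $f$ is not a blockmodel with fewer than $T$ blocks. By Lemma~\ref{squares}(a), $f^x$ is hidden for almost all $x$.

Give each pair $u<u'$ in $[T]$ its own node $y=y(u,u')$ in $\{T+1,\dots,n-2\}$, and put $D=\prod_{u<u'}(w_{uy}-w_{u'y})$. The law of the row $f(x_1,\cdot)\in L^2[0,1]$ has at least $T$ points in its support. Otherwise, by symmetry, $f$ would be a blockmodel whose blocks are the fewer than $T$ classes of equal rows. So with positive probability the rows at $x_1,\dots,x_T$ are distinct, and hence with positive probability $D(f^x)\neq0$.

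Fix $x_1,\dots,x_{n-2}$ so that $D(f^x)\neq0$ and $f^x$ is hidden for almost all $(x_{n-1},x_n)$. For any such $(x_{n-1},x_n)$, apply a representation of $f^x$ to $D$. By \eqref{detect}, its support contains a labeling $\psi$ that is injective on $[T]$, and so $f^x=B^\psi$ by Lemma~\ref{labels}. The label $a=\psi(1)$ does not depend on $(x_{n-1},x_n)$, since it is the only index shared by the entries $f(x_1,x_2)$ and $f(x_1,x_3)$ of $B$. The equation $f(x_1,t)=B_{a\kappa(t)}$ now defines a measurable map $\kappa$ almost everywhere, and $f(x_{n-1},x_n)=B_{\kappa(x_{n-1})\kappa(x_n)}$ almost everywhere. Thus $f\in\D(B)$.
\end{proof}

\section{Alternatives with few blocks}

\begin{proof}[Proof of Lemma~\ref{exponents}]
With $\theta=t/(1+t)$ we have $\delta_r=\int_0^\infty\theta^r(1-\theta)e^{-t}dt$, which decreases strictly to zero. As $d\theta/dt=(1-\theta)^2$, integration by parts gives
\[
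1-\sum_{i=0}^r\delta_i=\int_0^\infty\theta^{r+1}e^{-t}dt=(r+1)\int_0^\infty\theta^r(1-\theta)^2e^{-t}dt=(r+1)(\delta_r-\delta_{r+1}).\qedhere
\]
\end{proof}

We turn to Proposition~\ref{two}. Until it is proved, we keep its notation and assume that
\begin{equation}\label{outside}
(p_{11},p_{12},p_{22})\neq(B_{aa},B_{ab},B_{bb})\qquad\text{for all }a,b\in[K].
\end{equation}
We must show that $w^*$ is not hidden. Note that $w^*\neq B^\phi$ for all $\phi$: by \eqref{detect}, equality would make $\phi$ constant on each half, contrary to \eqref{outside}. Put
\[
L=\lceil2/\epsilon\rceil,\qquad R=(50L^2+1)^2,\qquad j_r=\lceil K^{\delta_r+\epsilon}\rceil,
\]
so that $n=2Tj_0$. Asymptotic notation refers to $K\to\infty$ with $\epsilon$ fixed. Thus $R$ is a constant, $T\to\infty$, and $Tj_{r+1}=o(j_r)$ for $r<R$. A \emph{class} of a labeling is the set of nodes with a given label.

\subsection{Reduction to boundedly many large classes}

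\begin{Lemma}\label{few}
Every labeling in the support of a representation of $w^*$ has fewer than $T$ labels, and fewer than $R$ classes of size at least $K^\epsilon$.
\end{Lemma}

\begin{proof}
The first claim follows from Lemma~\ref{labels}. Suppose that the second fails for some labeling. Choose sets $U_1,\dots,U_R$ of size $\lceil K^\epsilon\rceil$ in different classes of it, and let $U$ be their union. Among the labelings in the support that give the $U_i$ pairwise disjoint sets of labels, choose $\psi$ with the most labels on $U$. Choose also a pair $e_0$ with $w^*_{e_0}\neq B^\psi_{e_0}$.

Give each pair $u,u'\in U$ with $\psi(u)\neq\psi(u')$ its own node $y$ outside $U\cup e_0$, which is possible as $|U|^2=o(n)$. Let $D$ be the product of the factors $w_{uy}-w_{u'y}$. Then $D(B^\psi)\neq0$. By \eqref{detect} and the choice of $\psi$, every $\phi$ in the support with $D(B^\phi)\neq0$ partitions $U$ exactly as $\psi$ does.

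Let $h=\lfloor K^{\epsilon/2}\rfloor$, so that $(h+1)^L\geq K$. Since $\psi$ has fewer than $T$ labels, it is constant on some $C_i\subset U_i$ of size $h+2$. Contract each $C_i$ to one node. The labelings just described induce distinct labelings of the contracted node set. Apply Lemma~\ref{iso} there, with $Z=\{C_1,\dots,C_R\}$. Each variable of the resulting polynomial stands for at least $h+2$ original pairs, of which at most one is used by $D$ and at most one is $e_0$. Replace its $k$th power, for $k\leq h$, by a product of $k$ of the other pairs. This yields a polynomial $\chi$ for which $Q=(w_{e_0}-w^*_{e_0})D\chi$ is multilinear. Now $Q(w^*)=0$, while $\psi$ is the only labeling in the support with $Q(B^\psi)\neq0$. This contradicts \eqref{rep}.
\end{proof}

For a labeling with fewer than $T$ labels, let $\lambda_0\geq\lambda_1\geq\cdots$ be its class sizes, padded with zeros. Then $\lambda_0\geq j_0$. Its \emph{type} is the least $r$ with $\lambda_{r+1}<j_{r+1}$, and its \emph{main labels} are those of its $r+1$ largest classes. At most $Tj_{r+1}$ nodes carry other labels. By Lemma~\ref{few}, only types $r\leq R-2$ can occur in a representation of $w^*$.

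We will treat each type with its own variables. To this end, color the pairs of $[n]$ with $q=R^3$ colors so that each color has two properties:
\begin{itemize}
\item[(C1)] if $X$ and $Y$ are equal or disjoint sets of at least $K^\epsilon$ nodes, then at least $|X||Y|/(4q)$ pairs of that color join $X$ to $Y$;
\item[(C2)] any two nodes have at least $n/(2q^2)$ common neighbors in that color.
\end{itemize}
A uniformly random coloring works for large $K$. Indeed, by Chernoff's bound the individual failure probabilities are at most $e^{-c|X||Y|}$ and $e^{-cn}$, with $c=c(q)>0$, while there are at most $n^{|X|+|Y|}$ choices of sets of given sizes. Reserve $R^2$ colors for each type $r\leq R-2$.

\subsection{Excluding one type}

The last steps of the next proof use products of differences of variables, a device familiar from harmonic analysis on slices of the cube \citep{filmus}.

\begin{Lemma}\label{type}
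For each $r\leq R-2$, some multilinear polynomial $Q_r$ in the pairs of the colors reserved for $r$ vanishes at $B^\phi$ for all $\phi$ of type $r$, but not at $w^*$.
\end{Lemma}

\begin{proof}
Suppose not. By duality there are numbers $c_\phi$, indexed by the labelings of type $r$, such that
\begin{equation}\label{repr}
Q(w^*)=\sum_\phi c_\phi Q(B^\phi)\quad\text{for all multilinear $Q$ in the reserved colors.}
\end{equation}
All labelings in this proof have type $r$. Taking $Q=1$ gives $\sum c_\phi=1$. So for some set $A$ of $r+1$ labels, the set $\Phi_A$ of labelings with main labels $A$ has $\sum_{\phi\in\Phi_A}c_\phi\neq0$. Write
\[
\rho(D)=\sum_{\phi\in\Phi_A}c_\phi D(B^\phi),\qquad m=Tj_{r+1}=o(j_r).
\]
Each of Steps 1--4 uses new reserved colors, $\binom{r+1}2+3\leq R^2$ in all.

\medskip\noindent{\bf Step 1: Locating the classes in $\Phi_A$.}
Assign a color to each pair $\{a,a'\}$ of distinct labels in $A$. For each $e$ of that color, write
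\[
1=\frac{w_e-B_{aa}}{B_{a'a'}-B_{aa}}+\frac{w_e-B_{a'a'}}{B_{aa}-B_{a'a'}}.
\]
Multiply all these equations and expand. Since $\rho(1)\neq0$, some term $D_1$ has $\rho(D_1)\neq0$. Let $\Phi'=\{\phi\in\Phi_A:D_1(B^\phi)\neq0\}$, and fix $\psi\in\Phi'$.

Take $\phi\in\Phi'$ and distinct $a,a'\in A$. The set $\{v:\phi(v)=a,\ \psi(v)=a'\}$ contains no pair of the color assigned to $\{a,a'\}$, as the factor of $D_1$ at that pair would vanish at $B^\phi$ or at $B^\psi$. By (C1), this set has fewer than $K^\epsilon$ nodes. Since $2m+R^2K^\epsilon\leq3m$,
\begin{equation}\label{close}
\text{every $\phi\in\Phi'$ differs from $\psi$ on at most $3m$ nodes.}
\end{equation}

\medskip\noindent{\bf Step 2: Removing $w^*$.}
Each half $Y_i$ contains $j_0$ nodes on which $\psi$ is constant. By \eqref{outside}, $w^*$ differs from $B^\psi$ on all pairs within one of these two sets, or on all pairs between them. As $m=o(j_0)$, (C1) lets us greedily choose a matching $\mathcal M$ of $3m+1$ such pairs in a new color. Put
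\[
D_2=1-\prod_{e\in\mathcal M}\frac{w_e-B^\psi_e}{w^*_e-B^\psi_e}.
\]
Then $D_2(w^*)=0$. By \eqref{close}, $D_2(B^\phi)=1$ for $\phi\in\Phi'$, so $\rho(D_1D_2)\neq0$.

\medskip\noindent{\bf Step 3: Locating the classes of all remaining labelings.}
Let $a_0,\dots,a_r$ be the main labels of $\psi$, in order of decreasing class size. Choose $U_i\subset\psi^{-1}(a_i)$ with $|U_i|=j_i$, and let $U=\bigcup U_i$. For each pair $u,u'$ in different sets $U_i$, choose a common neighbor $y=y(u,u')\notin U$ in a new color, so that pairs sharing a node get different nodes $y$. This can be done greedily by (C2), as at most $3|U|=o(n)$ choices are excluded each time. Put
\[
\ell_{uu'}=\frac{w_{uy}-w_{u'y}}{B^\psi_{uy}-B^\psi_{u'y}}.
\]
Expanding $1=\prod(\ell_{uu'}+(1-\ell_{uu'}))$, we find a term $D_3$ with $\rho(D_1D_2D_3)\neq0$. In particular, $D_3$ is nonzero at some labeling in $\Phi'$. Let $J$ be the set where that labeling differs from $\psi$, so $|J|\leq3m$. If $u,u'$ and $y(u,u')$ all avoid $J$, then $1-\ell_{uu'}$ vanishes at that labeling, and so $D_3$ contains the factor $\ell_{uu'}$.

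Now let $\phi$ be any labeling of type $r$ with $D_3(B^\phi)\neq0$. Call a label \emph{heavy} in $U_i$ if $\phi$ gives it to more than $6m$ nodes of $U_i$. No label is heavy in two sets $U_i,U_k$. Otherwise, take $u\in U_i\setminus J$ with that label. Of the nodes $u'\in U_k$ with that label, at most $3m$ lie in $J$ and at most $3m$ have $y(u,u')\in J$. For any other such $u'$, the factor $\ell_{uu'}$ of $D_3$ vanishes at $B^\phi$, a contradiction.

Heavy labels are main labels, and each $U_i$ has one because $j_i>m+6m(r+1)$. There are $r+1$ sets and $r+1$ main labels, so each $U_i$ has exactly one heavy label $b_i$. Write $\bb(\phi)=(b_0,\dots,b_r)$, an ordering of the main labels of $\phi$. At most
\[
m'=7R^2m
\]
nodes of $U$ do not carry the heavy label of their set. We call them \emph{exceptional} for $\phi$.

Put $c'_\phi=c_\phi\,(D_1D_2D_3)(B^\phi)$, and from now on consider only labelings with $c'_\phi\neq0$. For a function $g$ of the labeling, let
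\[
\langle g\rangle_\bb=\sum_{\phi:\,\bb(\phi)=\bb}c'_\phi\,g(\phi),
\]
where polynomials are evaluated at $B^\phi$. By \eqref{close}, $\bb(\phi)=(a_0,\dots,a_r)$ if and only if $\phi\in\Phi_A$. Together with \eqref{repr} and $D_2(w^*)=0$, this gives
\begin{equation}\label{null}
\langle1\rangle_{(a_0,\dots,a_r)}\neq0,\qquad\sum_\bb\langle Q\rangle_\bb=0\quad\text{for all multilinear $Q$ in one last color.}
\end{equation}

\medskip\noindent{\bf Step 4: Replacing exceptional nodes by derivatives.}
For $0\leq i\leq k\leq r$, let $E_{ik}$ be the set of pairs of the last color joining $U_i$ to $U_k$, and let $E=\bigcup E_{ik}$. By (C1), $|E_{ik}|\geq j_ij_k/(4q)$. Any $m'$ nodes meet at most $m'j_i=o(j_ij_k)$ of these pairs. Let $z^\bb=(B_{b_ib_k})_{i\leq k}$. For $e\in E_{ik}$ and $H\subset E$, define
\[
\xi_e(\phi)=B^\phi_e-z^{\bb(\phi)}_{ik},\qquad\xi^H=\prod_{e\in H}\xi_e.
\]
Thus $\xi_e(\phi)=0$ unless $e$ meets a node that is exceptional for $\phi$.

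Consider products $D=\prod(w_e-w_{e'})$, in which $e,e'$ lie in a common $E_{ik}$ and no variable occurs twice. On our labelings, each factor equals $\xi_e-\xi_{e'}$. Call $D$ \emph{live} if $\langle D\xi^H\rangle_\bb\neq0$ for some $\bb$ and some $H\subset E$ avoiding the variables of $D$. The empty product is live by \eqref{null}. Choose a live $D$ with the most factors.

This $D$ is nonzero at some labeling, so each of its factors involves an exceptional node of that labeling. Hence $D$ uses at most $2m'j_i$ pairs of $E_{ik}$. The set $E'_{ik}$ of unused pairs therefore has size at least $j_ij_k/(8q)$. It cannot be covered by $2m'$ nodes, so it contains a matching of size $m'+1$.

Let $E'=\bigcup E'_{ik}$. For distinct $e,e'\in E'_{ik}$, the product $D(w_e-w_{e'})$ is not live. So replacing $e\in H$ by $e'\notin H$ leaves $\langle D\xi^H\rangle_\bb$ unchanged, for any $H\subset E'$. It follows that
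\[
\langle D\xi^H\rangle_\bb=\sigma_{\bb,\beta}
\]
depends on $H\subset E'$ only through the vector $\beta=(|H\cap E'_{ik}|)_{i\leq k}$. These numbers are not all zero. If some $\beta_{ik}>m'$, we can choose $H$ to contain a matching of size $m'+1$, and then $\xi^H$ vanishes at every labeling. Consequently
\[
\sigma_{\bb,\beta}=0\quad\text{whenever}\quad|\beta|=\sum\beta_{ik}>m'':=R^2m'.
\]

Take $\Gamma\subset E'$ with count vector $\gamma$. Apply \eqref{null} to $D\prod_{e\in\Gamma}w_e$, and expand each $w_e$ as $z^\bb_{ik}+\xi_e$. In multi-index notation, this gives $\sum_{\bb,\beta}\sigma_{\bb,\beta}\binom\gamma\beta(z^\bb)^{\gamma-\beta}=0$. By linearity,
\begin{equation}\label{jets}
\sum_{\bb,\beta}\sigma_{\bb,\beta}\frac{\partial^\beta P(z^\bb)}{\beta!}=0
\end{equation}
for every polynomial $P(z)$ of degree at most $j_ij_k/(8q)$ in each $z_{ik}$.

\medskip\noindent{\bf Step 5: Interpolation.}
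Choose $(\bb,\beta)$ with $\sigma_{\bb,\beta}\neq0$ and $|\beta|$ maximal. Put $d_{ik}=\lfloor K^{\delta_i+\delta_k-\delta_{k+1}}\rfloor$. By \eqref{balance}, $\prod_{i=0}^k(d_{ik}+1)>K$ for each $k\leq r$. So there is a nonzero polynomial $P_k(z_{0k},\dots,z_{kk})$, of degree at most $d_{ik}$ in $z_{ik}$, that vanishes at the points
\[
(B_{b_0c},\dots,B_{b_{k-1}c},B_{cc}),\qquad c\notin\{b_0,\dots,b_k\}.
\]
Its coefficients can be taken in the field generated by the entries of $B$ that do not have $b_k$ as an index. By genericity, it then does not vanish at the point with $c=b_k$. The product $\Pi=P_0\cdots P_r$ is therefore nonzero at $z^\bb$. It vanishes at $z^{\bb'}$ for every other tuple $\bb'$ of distinct labels, as one sees from the first index $k$ with $b'_k\neq b_k$.

Let $P=\Pi^{m''+1}(z-z^\bb)^\beta$. We have $m''=O(Tj_{r+1})$ and $j_{r+1}d_{ik}\leq j_{k+1}d_{ik}\leq2K^{-\epsilon}j_ij_k$. So $P$ has degree $o(j_ij_k)$ in $z_{ik}$, and \eqref{jets} applies. At each $z^{\bb'}$ with $\bb'\neq\bb$, all derivatives of $P$ of order at most $m''$ vanish. At $z^\bb$, the derivative $\partial^{\beta'}P$ vanishes unless $\beta'\geq\beta$. By the maximality of $|\beta|$, \eqref{jets} reduces to $\sigma_{\bb,\beta}\Pi(z^\bb)^{m''+1}=0$, a contradiction.
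\end{proof}

\begin{proof}[Proof of Proposition~\ref{two}]
Under \eqref{outside}, the product $Q_0\cdots Q_{R-2}$ is multilinear and nonzero at $w^*$. By Lemmas~\ref{few} and~\ref{type}, it vanishes on the support of any representation of $w^*$. Hence $w^*$ has no representation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
It suffices to obtain order $K^{\delta+2\epsilon}$ for $0<\epsilon<1/4$. Take $n$ as in Proposition~\ref{two}, and $M=T^2$. Let $S$ be the certificate of Theorem~\ref{many} plus the sum of the $S_Q$ over a basis of the identities of order $n$. Its order is at most $\max(2T^4,2n+T^2)\leq K^{\delta+2\epsilon}$ for large $K$.

Suppose that $S(f)=0$. By Theorem~\ref{many}, we may assume that $f$ is a blockmodel with fewer than $T$ blocks, all of positive measure, and matrix $C$. By Lemma~\ref{squares}(b), $f^x$ is hidden for almost all $x$. For any blocks $i,k$, possibly equal, there is positive probability that all of $Y_1$ falls in block $i$ and all of $Y_2$ in block $k$. Proposition~\ref{two} then gives $(C_{ii},C_{ik},C_{kk})=(B_{aa},B_{ab},B_{bb})$ for some $a,b$. The diagonal entries of $B$ are distinct, so $C_{ii}=B_{\kappa(i)\kappa(i)}$ defines a map $\kappa$, and $C_{ik}=B_{\kappa(i)\kappa(k)}$. Thus $f\in\D(B)$.
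\end{proof}

\section{Concealing Erd\H{o}s--R\'enyi networks}

We need a version of the Schwartz--Zippel lemma with multiplicities \citep[cf.][]{dkss}, which we prove for completeness.

\begin{Lemma}\label{mult}
Let $P\neq0$ be a real polynomial of degree at most $d_i$ in $z_i$, for $0\leq i\leq r$, and let $s_0,\dots,s_r$ be positive integers. Take $\prod s_i$ points whose coordinates are jointly algebraically independent over $\mathbb Q$. At one of them, some derivative of $P$ of order at most $\sum d_i/s_i$ is nonzero.
\end{Lemma}

\begin{proof}
First take instead the points of the grid $[s_0]\times\dots\times[s_r]$. For some $c\in[s_0]$, the largest $k$ such that $(z_0-c)^k$ divides $P$ is at most $d_0/s_0$. Then $\partial_0^kP(c,\cdot)$ is a nonzero polynomial, and induction on $r$ proves the claim for the grid.

So the linear map sending $P$ to its derivatives of order at most $\sum d_i/s_i$ at $\prod s_i$ points is injective for one choice of points. Some maximal minor of its matrix is thus a nonzero integer polynomial in their coordinates. This minor does not vanish at algebraically independent coordinates.
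\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We may assume that $\epsilon<\delta$. In this proof, let $R$ be the least index with $\delta_R<\epsilon$, and put $j_r=K^{\delta_r-\epsilon}$. Then $j_0>\dots>j_{R-1}\geq1>j_R$ and $n\leq j_0$. Fix an identity $Q$ of order $n$. We prove the following for $r=R,R-1,\dots,0$.
\begin{itemize}
\item[$(*_r)$] Let $V_0,\dots,V_r$ partition $[n]$, with $|V_i|\leq j_i$ and empty parts allowed. Let $a_0,\dots,a_{r-1}$ be distinct labels, and let $z\in\mathbb R^{r+1}$. Give the pairs joining $V_i$ to $V_k$ the weight $B_{a_ia_k}$ for $i,k<r$, and the pairs joining $V_i$ to $V_r$ the weight $z_i$ for $i\leq r$. Then $Q$ vanishes at this weighting.
\end{itemize}
Statement $(*_R)$ holds because $V_R$ is empty and $Q$ is an identity. Assume $(*_{r+1})$, and let $P(z)$ be the value of $Q$ at the weighting in $(*_r)$. This polynomial has degree at most $j_ij_r$ in $z_i$.

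\medskip\noindent{\bf Zeros of high multiplicity.}
For $b\notin\{a_0,\dots,a_{r-1}\}$, let $z^b=(B_{a_0b},\dots,B_{a_{r-1}b},B_{bb})$, and let $w^b$ be the weighting with $z=z^b$. Expand
\[
Q(w^b+\xi)=\sum_Hc_H\prod_{e\in H}\xi_e,
\]
where $H$ ranges over sets of pairs. Set $\xi_e=t_i$ on the pairs joining $V_i$ to $V_r$, for $i\leq r$, and $\xi_e=0$ elsewhere. For $I\subset V_r$, let $P_I(t)$ be the sum of the terms in which the nodes of $V_r$ covered by $H$ are exactly those of $I$. Then $P(z^b+t)=\sum_IP_I(t)$, and every monomial of $P_I$ has degree at least $|I|/2$.

Take $J\subset V_r$ with $|J|\leq j_{r+1}$, and reset $\xi_e$ to zero on all pairs meeting $V_r\setminus J$. The value of $Q$ becomes $\sum_{I\subset J}P_I(t)$. This is zero by $(*_{r+1})$, applied to the parts $V_0,\dots,V_{r-1},V_r\setminus J,J$ with $a_r=b$. Induction on $|J|$ gives $P_J=0$ whenever $|J|\leq j_{r+1}$. Hence all derivatives of $P$ of order at most $j_{r+1}/2$ vanish at $z^b$.

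\medskip\noindent{\bf Counting the zeros.}
The $K-r$ points $z^b$ have jointly algebraically independent coordinates. Put $s_i=\lceil2(r+1)j_ij_r/j_{r+1}\rceil$. Then $\sum_ij_ij_r/s_i\leq j_{r+1}/2$. Each ratio $j_ij_r/j_{r+1}$ is at least one, so \eqref{balance} gives
\[
\prod_{i=0}^rs_i=O\big(K^{1-(r+1)\epsilon}\big),
\]
which is at most $K-r$ for large $K$. By Lemma~\ref{mult}, $P=0$. This proves $(*_r)$. Statement $(*_0)$, for all identities $Q$, says that every constant weighting is hidden.

\medskip\noindent{\bf From weightings to mixtures.}
Take a representation \eqref{rep} of the constant weighting $p$. By averaging over permutations of the nodes, we may assume that $c_\phi$ depends only on the counts $|\phi^{-1}(1)|,\dots,|\phi^{-1}(K)|$. Let $\mathbb P_\phi$ be the law of the graph with independent edges and edge probabilities $B^\phi$. Applying \eqref{rep} to $\prod_{e\in G}w_e\prod_{e\notin G}(1-w_e)$, for each graph $G$, gives $G_n(p)=\sum_\phi c_\phi\mathbb P_\phi$. If $f_\pi\in\D(B)$ has block proportions $\pi$, then
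\[
G_n(f_\pi)=\sum_\phi\Big(\prod_v\pi_{\phi(v)}\Big)\mathbb P_\phi .
\]
This is a homogeneous vector-valued polynomial in $\pi$, and $G_n(p)$ is in the span of its coefficients. That span equals the span of its values on any nonempty relatively open subset of the simplex. So $G_n(p)=\sum_l\gamma_lG_n(f_{\pi^l})$ for finitely many $\pi^l$ in the prescribed subset, and comparing total masses gives $\sum_l\gamma_l=1$. Move the terms with $\gamma_l<0$ to the left side, and multiply by $\eta=1/\sum_l\max(\gamma_l,0)$. This is the required equation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{threshold}]
Let $S$ be the certificate of Theorem~\ref{upper}. Under a contaminated design, $N^{-1}\sum_iS(f_i)$ converges almost surely to a positive limit, so the power of \eqref{test} tends to one. Hence $n^*(B)\leq K^{\delta+\epsilon}$ for large $K$.

For $n\leq K^{\delta-\epsilon}$, apply Theorem~\ref{lower} with $p$ not an entry of $B$. Draw each $f_i$ as the constant kernel $p$ with probability $\eta$, and from $\nu_1$ otherwise. This design is contaminated, and its sample has law $G_n(\nu_0)^{\otimes N}$. That law is a mixture of laws allowed by the null, so every level-$\alpha$ test rejects with probability at most $\alpha$. Hence $n^*(B)>K^{\delta-\epsilon}$.
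\end{proof}

\end{document}
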